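# An Arcsine Law for Misclassification by Exclusion in Multi-objective Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate-optimal budget allocation for multi-objective ranking and selection guards against two errors: excluding a Pareto system and including a non-Pareto system. The SCORE allocations come from a limit in which the Pareto set is fixed and only inclusion matters. We ask how the two errors are weighed when the whole problem, Pareto set included, is random. We take $r$ systems with normal observations on $d\ge2$ objectives. Their means are drawn independently from a bounded region with a suitably strict Pareto frontier, such as a ball, under a density that behaves like the power $\gamma\ge0$ of the distance to the boundary.

For $\gamma<d$, which includes the uniform density, the share of the dual variables carried by exclusion constraints converges in law to the arcsine distribution. The optimal rate then has a chi-square limit, and the budget condenses on nearly tied pairs with Poisson–Dirichlet masses. At $\gamma=d$ there is a phase transition, beyond which the share decays like $r^{-(\gamma-d)/(\gamma+d)}$. We find the limit law in every phase. Finally, for uniform means on a disc and identity covariances, the bi-objective SCORE allocation attains only an $O_p(r^{-1/3})$ fraction of the optimal rate, while a closed-form rule is asymptotically optimal.

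**Key Words and Phrases:** multi-objective simulation optimization, ranking and selection, random Pareto sets, arcsine law

## 1 INTRODUCTION

In multi-objective ranking and selection (R&S), each of finitely many systems has a vector of expected performance measures that can be estimated only by simulation. The goal is to find the systems whose vectors are non-dominated, and a procedure can fail in two ways. In a misclassification by exclusion (MCE), one Pareto system is estimated to dominate another. In a misclassification by inclusion (MCI), a non-Pareto system is estimated to be dominated by no Pareto system. The budget allocation that maximizes the decay rate of the failure probability solves a concave program, which has one family of constraints for each kind of error.

Feldman and Hunter [2018] study this program for two objectives. They hold the Pareto set fixed and add non-Pareto systems that stay a fixed distance from its frontier. Under further regularity conditions, they prove that the MCE constraints eventually become slack. This limit motivates their SCORE allocation. To judge how near a problem is to the limit, they compute the fraction of the optimal dual variables that belongs to the MCE constraints. We call this fraction the *exclusion share*.

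They leave open how to let the Pareto set grow as well. Their test instances hint that something different then happens: two sets of 100 systems, drawn uniformly from the same disc, have exclusion shares of about 74% and 25%.

### 1.1 Questions Answered

We draw all $r$ mean vectors independently from a bounded region of $\mathbb R^d$, under a density of order $(\text{distance to the boundary})^\gamma$. The conditions on the region, given in §2.3, admit balls and rule out cubes. We ask, *what is the exclusion share of a large random problem?*

For $\gamma<d$ the share does not settle at any value. Its distribution tends to the arcsine law, with density $1/(\pi\sqrt{x(1-x)})$, for every admissible region, number of objectives, and covariance structure. The reason is that almost the whole budget goes to a few pairs of systems that nearly tie on one objective. The sign of the tiny difference decides whether a pair threatens an exclusion or an inclusion, and in the limit the two signs are equally likely.

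We then ask, *how fast may the Pareto set grow if inclusion is to dominate?* In our family the expected number of Pareto systems has order $r^{(d-1)/(\gamma+d)}$, and the transition occurs at $\gamma=d$. With two objectives, the critical size of the Pareto set is therefore $r^{1/4}$. Table 1 summarizes Theorem 4.6. In all three phases, some MCE constraint binds with probability tending to one.

*Table 1. The three phases. Here $X$ and $Y$ are independent reciprocals of $\chi^2_1$ variables, and $\kappa$ and $B$ are explicit constants.*

| Phase | Order of the optimal rate | Exclusion share |
|---|---|---|
| $\gamma<d$ | $r^{-2d/(\gamma+d)}$ | $X/(X+Y)$, the arcsine law |
| $\gamma=d$ | $r^{-1}$ | $X/(X+Y+B/\kappa)$ |
| $\gamma>d$ | $r^{-1}$ | $r^{-(\gamma-d)/(\gamma+d)}\,\kappa X/B$ |

Finally we ask, *does SCORE remain nearly optimal when the Pareto set is random?* For uniform means on a disc and identity covariances it does not: its efficiency is $O_p(r^{-1/3})$ (Theorem 5.1). A rule that requires no optimization has efficiency tending to one whenever $\gamma<d$ (Theorem 4.7).

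### 1.2 Other Relevant Work

The large deviations approach to allocation is due to Glynn and Juneja [2004], and SCORE to Pasupathy et al. [2015]. Applegate et al. [2020] characterize the optimal allocation for three or more objectives and extend SCORE to that setting. In the bandit literature, Auer et al. [2016] bound the cost of finding the Pareto set by sums of inverse squared gaps. Our gaps and our closed-form rule are variants of that idea. For identity covariances, the reciprocal of the optimal rate is the characteristic time studied by crepon et al. [2024], so our limit laws apply to it too. These works treat problems with given means.

For a single objective and a fixed number of systems, the prior density of near ties is known to govern Bayesian sample complexity [Huang et al. 2026; Jang et al. 2024]. Work on random Pareto sets mainly concerns counts of points [Barndorff-Nielsen and Sobel 1966; Bhattacharjee et al. 2026]. We know of no earlier limit law for the optimal allocation, or its dual, with a random Pareto set.

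*Remark 1.* Several of our tools are borrowed. The one-point and two-point estimates in Appendix B follow the pattern used for random eigenvalues by Minami [1996]. Our Poisson limit uses the characterization of Chen [1975]. The link between stable subordinators, the arcsine law and the Poisson–Dirichlet distribution is classical [Pitman and Yor 1997].

## 2 PROBLEM SETTING AND FORMULATION

Proofs that do not follow their statements appear in the appendices.

### 2.1 Problem Statement

System $k\in\mathcal S=\{1,\dots,r\}$ yields independent normal observations with mean $\mu_k\in\mathbb R^d$ and covariance $\Sigma_k$, where $d\ge2$. Its standard deviation on objective $c$ is $\sigma_{kc}$, and its rate function is $I_k(x)=\frac12(x-\mu_k)^\top\Sigma_k^{-1}(x-\mu_k)$. All objectives are minimized. The set of Pareto systems is $\mathcal P$, and $p=|\mathcal P|$.

A *configuration* $\mathbf x=(x_1,\dots,x_r)$ lists possible estimates of the means. The two errors correspond to the sets

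$$\mathcal E=\{\mathbf x: x_m\le x_k\text{ for some distinct }k,m\in\mathcal P\},$$

$$\mathcal I=\bigcup_{j\notin\mathcal P}\mathcal I_j,\qquad \mathcal I_j=\{\mathbf x:\text{for each }i\in\mathcal P,\ x_{jc}\le x_{ic}\text{ for some }c\}.$$

For a budget vector $\mathbf n\in[0,\infty)^r$, the *cost* of $\mathbf x$ is $\Phi(\mathbf n,\mathbf x)=\sum_kn_kI_k(x_k)$. Put

$$R_E(\mathbf n)=\inf_{\mathcal E}\Phi(\mathbf n,\cdot),\qquad R_I(\mathbf n)=\inf_{\mathcal I}\Phi(\mathbf n,\cdot),\qquad z(\mathbf n)=\min\{R_E(\mathbf n),R_I(\mathbf n)\}.\tag{1}$$

These functions are nondecreasing, concave and homogeneous of degree one, and hence superadditive. Under sampling proportions $\boldsymbol\alpha$, the misclassification probability decays at rate $z(\boldsymbol\alpha)$. An optimal allocation $\boldsymbol\alpha^*$ and the optimal rate $z^*$ solve

$$\text{Problem }Q:\quad\text{maximize }z\ \text{ s.t. }\ R_E(\boldsymbol\alpha)\ge z,\quad R_I(\boldsymbol\alpha)\ge z,\quad\textstyle\sum_k\alpha_k=1,\quad\boldsymbol\alpha\ge0.$$

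The *efficiency* of $\boldsymbol\alpha$ is $z(\boldsymbol\alpha)/z^*$.

### 2.2 Terminology and Notational Conventions

Inequalities between vectors hold coordinatewise. We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the maximum norm, $\min(x)$ for $\min_cx_c$, and $|\mathbf n|$ for $\sum_kn_k$. Limits are taken as $r\to\infty$, and $\Rightarrow$ denotes convergence in law. The constant $C$ may change from line to line but does not depend on $r$.

### 2.3 Assumptions

**Assumption 1.** *The pairs $(\mu_k,\Sigma_k)$ are i.i.d., $\Sigma_k$ is independent of $\mu_k$, and the eigenvalues of $\Sigma_k$ lie in a fixed compact subset of $(0,\infty)$.*

**Assumption 2.** *The means have density $f(x)=\varphi(x)\operatorname{dist}(x,\partial\mathcal K)^\gamma$ on $\mathcal K$, the closure of a bounded Lipschitz domain. The distance is Euclidean, $\gamma\ge0$, and $\varphi$ is positive and continuous on $\mathcal K$.*

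Define the *height* $H(x)=\max_{y\in\mathcal K}\min(x-y)$ and the *frontier* $\mathcal F=\{x\in\mathcal K:H(x)=0\}$.

**Assumption 3.** *The frontier has positive surface measure, and at almost all of its points the inner unit normal $\nu$ has positive coordinates. There are $C_0$ and $\theta\in(0,1]$ such that, for $x,y\in\mathcal K$ and $t>0$, the conditions $H(x)\le t$ and $y\le x+t\mathbf 1$ imply $\|x-y\|\le C_0t^\theta$.*

A ball satisfies Assumption 3 with $\theta=1/2$. Indeed, separating it from the open orthant below $x-t\mathbf 1$ places both $x$ and $y$ in a cap of height $O(t)$.

We use the scales and constants

$$w=r^{-1/(\gamma+d)},\qquad q=w^{-d}=rw^\gamma,\qquad\beta=\frac{\gamma}{\gamma+d},$$

$$A=2\,\Gamma(1+\beta)\int_{\mathcal F}(\nu\cdot\bar\sigma)\,\varphi^{1-\beta}\prod_{c=1}^d\big[(\gamma+c)\nu_c\big]^\beta\,dS,\qquad\kappa=\pi A^2,\tag{2}$$

where $\bar\sigma_c=\mathbf E\,\sigma_{1c}$. We also put $\mathbb S_k^\infty=\inf\{I_k(x):H(x)\le0\}$ and $B=\mathbf E[1/\mathbb S_1^\infty]$, which is finite for $\gamma>1$.

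## 3 CHARACTERIZATION OF THE EXCLUSION SHARE

This section is deterministic. We suppose that no two means share a coordinate and that $2\le p<r$. In our random models this holds with probability tending to one.

### 3.1 The Share as a Marginal Cost

Let

$$T(s)=\min\{|\mathbf n|:R_E(\mathbf n)\ge s,\ R_I(\mathbf n)\ge1\},\qquad T=T(1)=1/z^*.$$

The function $T(s)$ is convex, and $T(0)$ is the budget needed to control inclusion alone.

**Definition 3.1.** An *exclusion share* is any number $D$ such that

$$T(s)\ge(1-D+sD)\,T\quad\text{for all }s\ge0.\tag{3}$$

In computations, the two constraints of Problem $Q$ are split into many. One may write $\mathcal E$ and $\mathcal I$ as finite unions of polyhedra and impose one constraint per polyhedron.

For $d=2$, Feldman and Hunter instead label the Pareto systems $1,\dots,p$ by increasing first objective. They replace $\mathcal I_j$ by the *phantom* sets $\{x_{j1}\le x_{\ell+1,1},\ x_{j2}\le x_{\ell2}\}$ for $\ell=0,\dots,p$, omitting any inequality whose Pareto index does not exist.

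**Lemma 3.2.** *Both formulations have overall rate $z(\mathbf n)$. In either one, the total value that an optimal dual solution gives to the MCE constraints is an exclusion share.*

Our results hold for every exclusion share, so uniqueness of the dual solution is never needed.

### 3.2 Gaps, Witnesses, and the Pair Rule

For $\mathcal A\subseteq\mathcal S$, let $H_{\mathcal A}(x)=\max_{m\in\mathcal A}\min(x-\mu_m)$. The *signed gap* of system $k$ is

$$\Delta_k=H_{\mathcal S\setminus\{k\}}(\mu_k)=\max_{m\ne k}\ \min_c\,(\mu_{kc}-\mu_{mc}).$$

It is negative for Pareto systems and positive for the others. The maximizing system is the *witness* $k^\dagger$, and the minimizing $c$ is the *critical objective*. The witness of a non-Pareto system is Pareto. We call $k$ *$t$-tied* if $|\Delta_k|\le t$.

The *score* of a non-Pareto system is $\mathbb S_j=\inf\{I_j(x):H_{\mathcal S}(x)\le0\}$. It lies between constant multiples of $\Delta_j^2$. Moving only system $j$ shows that $R_I(\mathbf n)\le n_j\mathbb S_j$.

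Consider a single *comparison* $\{x_{kc}\le x_{mc}\}$ with *margin* $\Delta=\mu_{kc}-\mu_{mc}>0$. Its least cost is

$$\frac{\Delta^2}{2(\sigma_{kc}^2/n_k+\sigma_{mc}^2/n_m)}.\tag{4}$$

This cost is attained by moving only $k$ and $m$, each by at most $C\Delta$, until they tie on objective $c$. By the Cauchy–Schwarz inequality, the cheapest way to make (4) at least one is

$$n_k=2\sigma_{kc}(\sigma_{kc}+\sigma_{mc})/\Delta^2,\qquad n_m=2\sigma_{mc}(\sigma_{kc}+\sigma_{mc})/\Delta^2.\tag{5}$$

Accordingly, with $c$ the critical objective, we define the standardized gap $\zeta_k=\Delta_k/(\sigma_{kc}+\sigma_{k^\dagger c})$ and the *price* $\psi_k=2/\zeta_k^2$.

Now form two lists of comparisons.

- The first list contains, for each ordered pair $(m,k)$ of Pareto systems, the comparison $\{x_{mc}\le x_{kc}\}$ with the largest margin.
- The second list contains $\{x_{jc}\le x_{j^\dagger c}\}$ for every non-Pareto $j$ and every $c$.

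Let $\mathbf n^E$ give each system the largest amount that (5) assigns to it in the first list, and define $\mathbf n^I$ likewise from the second. Every configuration in $\mathcal E$ or $\mathcal I$ satisfies a comparison in the corresponding list, so $R_E(\mathbf n^E)\ge1$ and $R_I(\mathbf n^I)\ge1$. The *pair rule* samples in proportion to $\mathbf n^E+\mathbf n^I$.

Taking $s=0$ and $s=2$ in (3) and using superadditivity gives

$$T-T(0)\ \le\ DT\ \le\ T(2)-T\ \le\ |\mathbf n^E|.\tag{6}$$

We will show that the two ends of this chain agree asymptotically.

## 4 LIMITING BEHAVIOR OF THE OPTIMAL ALLOCATION

Assumptions 1–3 are in force throughout §§4.1–4.3.

### 4.1 Near Ties

Neighboring Pareto systems are about $w$ apart, but the smallest gaps have the much smaller order $1/q$. At that scale, distinct ties do not interact.

**Lemma 4.1.**

(a) *The expected number of $t$-tied systems is at most $Crt(w+t)^\gamma$, and $\mathbf Ep\le Cw^{1-d}$.*

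(b) *Fix $M$. With probability tending to one, the following hold for all $(M/q)$-tied systems $k$. The pairs $\{k,k^\dagger\}$ are disjoint, and $k^\dagger\in\mathcal P$. For every $\mathbf n$, the cost (4) of tying $k$ and $k^\dagger$ on the critical objective is at least $R_E(\mathbf n)$ if $k\in\mathcal P$, and at least $R_I(\mathbf n)$ otherwise. Hence $n_k+n_{k^\dagger}\ge\psi_k$ whenever that rate is at least one.*

Collect the prices of the two kinds of ties:

$$X_r=\sum_{-w\le\Delta_k<0}\psi_k,\qquad Y_r=\sum_{0<\Delta_k\le w}\psi_k.\tag{7}$$

Let $X=Z_1^{-2}$ and $Y=Z_2^{-2}$, where $Z_1$ and $Z_2$ are independent standard normal variables.

**Proposition 4.2.** *The points $Aq\zeta_k$, $k\in\mathcal S$, converge in law to a unit-rate Poisson process on $\mathbb R$. Jointly with them, $(X_r,Y_r)/(\kappa q^2)\Rightarrow(X,Y)$. Also, $\mathbf Ep=\Theta(w^{1-d})$.*

Samples spent on a tied Pareto pair might also help to rule out many distant non-Pareto systems. If so, controlling the exclusion could be free. The next lemma excludes this possibility. The sampled frontier is rough, and a distant system always has an escape that is at least as cheap and does not involve the pair.

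**Lemma 4.3.** *For each $M$ and $a>0$ there is an $L$ such that, for large $r$ and with probability at least $1-a$, every $(M/q)$-tied system $k$ has the following properties.*

1. *At most $L^{\gamma+d+1}$ systems lie within $Lw$ of $\mu_k$.*
2. *Let $j\notin\mathcal P$ satisfy $\|\mu_j-\mu_k\|>Lw$. If $H_{\mathcal S}(x)\le w$ and $x\ge\mu_i$ for some $i\in\{k,k^\dagger\}$, then $I_j(x)\ge\mathbb S_j$.*

### 4.2 The Costs of Exclusion and Inclusion

**Proposition 4.4.** *For every $\gamma\ge0$, each term of (6) equals $X_r+o_p(q^2)$.*

This estimate remains sharp when $\gamma>d$, although $q^2$ is then a vanishing part of $T$. The cost of inclusion has a second component, which comes from the bulk of the non-Pareto systems.

**Proposition 4.5.** *If $\gamma<d$, both $T(0)$ and $|\mathbf n^I|$ equal $Y_r+o_p(q^2)$. If $\gamma\ge d$, then $T(0)=Y_r+Br+o_p(r)$.*

### 4.3 The Limit Laws

The ties cost about $q^2=r^{2d/(\gamma+d)}$ and the bulk costs about $r$. Comparing the two gives our main result.

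**Theorem 4.6.** *Under Assumptions 1–3, let $D$ be any exclusion share.*

1. *If $\gamma<d$, then $\big(T/(\kappa q^2),\,D\big)\Rightarrow\big(X+Y,\ X/(X+Y)\big)$. In particular,*
$$\mathbf P\{D\le x\}\to\frac2\pi\arcsin\sqrt x\qquad(0\le x\le1).$$
2. *If $\gamma=d$, then $(T/r,\,D)\Rightarrow\big(\kappa(X+Y)+B,\ X/(X+Y+B/\kappa)\big)$.*
3. *If $\gamma>d$, then $\big(T/r,\ r^{(\gamma-d)/(\gamma+d)}D\big)\Rightarrow(B,\ \kappa X/B)$.*

*In every case $\mathbf P\{D>0\}\to1$, so some MCE constraint binds with probability tending to one.*

*Proof.* Proposition 4.4 gives $DT=X_r+o_p(q^2)$ and $T=T(0)+X_r+o_p(q^2)$. Substitute Proposition 4.5 and apply Proposition 4.2. Finally, $X/(X+Y)=Z_2^2/(Z_1^2+Z_2^2)$ is the squared sine of a uniform angle. ∎

In the arcsine phase we can also describe the allocation itself. Recall that the Poisson–Dirichlet distribution $\mathrm{PD}(\frac12,0)$ is the law of $(t_l^{-2}/\sum_mt_m^{-2})_{l\ge1}$, where $t_1<t_2<\cdots$ form a homogeneous Poisson process on $(0,\infty)$ [Pitman and Yor 1997].

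**Theorem 4.7.** *Under Assumptions 1–3 with $\gamma<d$, order the systems $k_1,k_2,\dots$ by increasing $|\zeta_k|$. Then:*

1. *$4\kappa q^2z^*\Rightarrow\chi^2_1$.*
2. *The sequence $(\alpha^*_{k_l}+\alpha^*_{k_l^\dagger})_{l\ge1}$ converges to $\mathrm{PD}(\frac12,0)$ in finite-dimensional distributions.*
3. *If all systems have the same covariance matrix, then $\sum_{i\in\mathcal P}\alpha_i^*=(1+D)/2+o_p(1)$.*
4. *The efficiency of the pair rule tends to one in probability.*

By Part 3, the Pareto systems asymptotically receive at least half of the budget. With a fixed and separated Pareto set, their portion tends to zero [Feldman and Hunter 2018, Theorem 4.11].

### 4.4 Uniform and Normal Populations

The test problems of Feldman and Hunter [2018, §8.1] have unit variances and means uniform on a disc of radius six. In this case $A=2/(3\pi)$ and $r^2z^*\Rightarrow(9\pi/16)\chi_1^2$, whatever the correlations. Their reported rates and shares do change very little as the correlation moves from $-0.8$ to $0.8$.

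The role of ties is also visible in their listed data. In the instance with share 74%, the three smallest values of $|\Delta_k|$ (0.093, 0.098, 0.107) all belong to Pareto systems. In the instance with share 25%, the three smallest (0.113, 0.166, 0.171) all belong to non-Pareto systems.

With a planted Pareto set and a buffer around it, they observe that the share vanishes faster for uniform populations than for normal ones. Without the planted set and the buffer, the comparison is reversed.

**Proposition 4.8.** *Under Assumption 1, if the coordinates of $\mu_k$ are i.i.d. normal, then $D=O_p(r^{-1}\log^{3d}r)$.*

## 5 EFFICIENCY OF THE SCORE ALLOCATION

Let $d=2$ and let every $\Sigma_k$ be the identity. For a non-Pareto system $j$ and a phantom $\ell$, put $g=(\mu_{j1}-\mu_{\ell+1,1})_+$ and $h=(\mu_{j2}-\mu_{\ell2})_+$, taking a term to be zero if its Pareto index does not exist. The phantom constraint has rate

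$$R_{j\ell}(\mathbf n)=\frac{g^2}{2(1/n_j+1/n_{\ell+1})}+\frac{h^2}{2(1/n_j+1/n_\ell)}.\tag{8}$$

With $\mathbb S_j(\ell)=(g^2+h^2)/2$, the score is $\mathbb S_j=\min_\ell\mathbb S_j(\ell)$.

The SCORE allocation solves Problem $Q_{\mathbb S}$ of Feldman and Hunter [2018, §5]. That problem makes the non-Pareto allocations proportional to $1/\mathbb S_j$ and keeps every MCE constraint. For each phantom $\ell$ it keeps at most two MCI constraints. They belong to the minimizer of $\mathbb S_j(\ell)$ among systems with $g>0$ and the minimizer among systems with $h>0$.

**Theorem 5.1.** *If the means are i.i.d. uniform on a disc and every $\Sigma_k$ is the identity, then every solution of Problem $Q_{\mathbb S}$ has efficiency $O_p(r^{-1/3})$.*

The loss comes from the discarded constraints. A system just beyond a phantom, with $0<g\ll h$, can fill both retained places while requiring no samples from Pareto system $\ell+1$. A slightly more distant system that does require those samples is then ignored. This pattern is rare at any one phantom, but a large random Pareto set contains it somewhere.

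## 6 CONCLUDING REMARKS

When the Pareto set is random, the optimal allocation reflects a competition between a few near ties and the bulk of the systems. In the bounded populations studied here, the ties prevail exactly when $\gamma<d$, and exclusion and inclusion then play symmetric roles.

Our results do not contradict the theorems of Feldman and Hunter, whose assumptions remove near ties. Like theirs, they concern exact classification and send the budget to infinity before the number of systems. We make no claim about finite budgets or indifference zones. We have not shown that the exponent $1/3$ in Theorem 5.1 is sharp.

## APPENDICES

Throughout, $\tau=M/q$. A quantity $\Xi$ is *negligible* if $\lim_{M\to\infty}\limsup_r\mathbf P\{|\Xi|>aq^2\}=0$ for every $a>0$.

## A PROOF OF LEMMA 3.2

First let $d=2$. Call $\mathbf x$ *ordered* if the Pareto systems are weakly in their true order on both objectives. An ordered $\mathbf x$ lies in $\mathcal I_j$ exactly when it lies in a phantom set for $j$. For the forward implication, take $\ell$ to be the last Pareto index with $x_{\ell1}<x_{j1}$, or zero if there is none. The reverse implication is immediate.

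If $\mathbf x$ is not ordered, two Pareto systems tie on one objective at $\boldsymbol\mu+t(\mathbf x-\boldsymbol\mu)$ for some $t\in(0,1)$. With two objectives that configuration lies in $\mathcal E$, so $\Phi(\mathbf n,\mathbf x)\ge R_E(\mathbf n)/t^2$. The phantom formulation therefore has overall rate $z(\mathbf n)$. Moreover, the minimizer of a phantom constraint that binds at $\boldsymbol\alpha^*$ is ordered, since its cost would otherwise exceed $z^*$. Hence it lies in $\mathcal I$.

Now take either formulation. Every $\alpha_k^*$ is positive, because a zero coordinate forces rate zero. Each constraint $e$ thus has a unique minimizer $\mathbf x^e$, and its rate has gradient $(I_k(x_k^e))_k$ at $\boldsymbol\alpha^*$.

Optimal dual variables $\lambda_e$ sum to one, vanish on slack constraints, and make $\sum_e\lambda_eI_k(x^e_k)$ independent of $k$. Averaging with weights $\alpha_k^*$ shows that the common value is $z^*$. Let $D$ be the total dual value of the MCE constraints. For any $\mathbf n$ feasible for $T(s)$,

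$$z^*|\mathbf n|=\sum_e\lambda_e\Phi(\mathbf n,\mathbf x^e)\ge sD+1-D.\qquad∎$$

## B PROOF OF LEMMA 4.1

### B.1 Diagonal Coordinates

The functions $H$ and $H_{\mathcal A}$ are nondecreasing and 1-Lipschitz, and they increase by $t$ when $t\mathbf 1$ is added to the argument. Every $x$ is uniquely $b+u\mathbf 1$ with $H(b)=0$ and $u=H(x)$.

Let $db$ be the measure on $\{H=0\}$ for which $dx=db\,du$. It is $(d-1)$-dimensional Lebesgue measure transported along $\mathbf 1$, and the area formula gives $db=(\nu\cdot\mathbf 1)\,dS$ on $\mathcal F$. Let $\mathcal G$ be the compact set of those $b$ whose diagonal line meets $\mathcal K$.

Since $x-t\mathbf 1\notin\mathcal K$ for $t>H(x)$, and since Lipschitz domains satisfy an interior cone condition,

$$f(b+u\mathbf 1)\le Cu^\gamma\ \ (u\ge0),\qquad\mathbf P\{\|\mu_1-y\|\le t\}\ge t^{\gamma+d}/C\ \ (y\in\mathcal K,\ t\le\operatorname{diam}\mathcal K).\tag{9}$$

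Fix $\mathcal A$ with $|\mathcal A|\ge r-2$, and let $u(b)=-H_{\mathcal A}(b)\ge0$. Each $b$ with $H(b)=0$ satisfies $b\ge y$ for some $y\in\mathcal K$, so $u(b)\le\min_{m\in\mathcal A}\|\mu_m-y\|$. By (9), uniformly in $b$,

$$\mathbf E\,u(b)^s\le C_sw^s\qquad(s>0).\tag{10}$$

Take $\mathcal A=\mathcal S\setminus\{k\}$. If $\mu_k=b+u\mathbf 1$, then $\Delta_k=u-u(b)$. Integrate (9) over $|u-u(b)|\le t$, or over $u<u(b)$, and then over $b\in\mathcal G$. With (10), this proves part (a). The same bounds hold after one system is deleted.

### B.2 Interacting Ties

Put $\bar w=w\log r$ and $\varepsilon=C_0(3\bar w)^\theta$. Call $\mathcal A$ *dense* if each point of $\mathcal K$ is within $\bar w$ of a mean indexed by $\mathcal A$. In that case $H-\bar w\le H_{\mathcal A}\le H$.

By (9) and a covering argument, all sets with $|\mathcal A|\ge r-2$ are dense, except on an event whose probability is smaller than every power of $r$. We discard that event in the counts below. If $k$ is $t$-tied with $t\le w$, possibly after one other system is deleted, Assumption 3 gives

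$$\mu_l\le\mu_k+t\mathbf 1\quad\Longrightarrow\quad\max\{H(\mu_k),H(\mu_l)\}\le3\bar w\ \text{ and }\ \|\mu_k-\mu_l\|\le\varepsilon.\tag{11}$$

For $t\le w$, call an ordered pair $(k,l)$ *$t$-entangled* if all of the following hold:

- $k$ is $t$-tied after $l$ is deleted;
- $\|\mu_k-\mu_l\|\le3\varepsilon$;
- either $l$ is $t$-tied or $|\min(\mu_k-\mu_l)|\le t$.

Condition on all systems except $l$. The last two requirements confine $\mu_l$ to a subset of $\{H\le3\bar w\}$ that has diameter at most $6\varepsilon$ and meets each diagonal line in length at most $4t$. This set has probability at most $Ct\bar w^\gamma\varepsilon^{d-1}$. By part (a), for some $\eta>0$,

$$\mathbf E\,\#\{t\text{-entangled pairs}\}\le C(qt)^2(\log r)^\gamma\varepsilon^{d-1}\le C(qt)^2r^{-\eta}.\tag{12}$$

By (9), the expected number of pairs in $\{H\le3\bar w\}$ that agree within $t$ on two objectives is at most

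$$C\,r\bar w^{\gamma+1}\cdot r\bar w^\gamma t^2\le C(qt)^2r^{-\eta},\tag{13}$$

after decreasing $\eta$ if necessary.

Now let $t$ be a fixed multiple of $1/q$. With probability tending to one, every $t$-tied $k$ satisfies:

- **(I1)** no other $t$-tied system lies within $3\varepsilon$ of $\mu_k$;
- **(I2)** $\min(\mu_k-\mu_l)<-t$ for all $l\notin\{k,k^\dagger\}$;
- **(I3)** $\mu_{kc}-\mu_{k^\dagger c}>t$ on every noncritical objective $c$.

By (11), a violation of (I2) is counted in (12), and a violation of (I3) is counted in (13). Suppose $k$ and $l$ violate (I1). If $l\ne k^\dagger$, then $(k,l)$ is entangled, and symmetrically if $k\ne l^\dagger$. Otherwise $\|\mu_k-\mu_l\|\le t$, and the pair is counted in (13). Thus even the expected number of violations tends to zero.

### B.3 Proof of Part (b)

Apply (I1)–(I3) with $t$ a large multiple of $\tau$, and let $k$ be $\tau$-tied. Disjointness follows from (I1) and (11). By (I3), $k$ does not dominate $k^\dagger$. Any other system dominating $k^\dagger$ would be a better witness, so $k^\dagger\in\mathcal P$.

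The cheapest configuration that ties $k$ and $k^\dagger$ on the critical objective moves only these two systems, each by at most $C\tau$. If $k\in\mathcal P$, then (I3) gives $x_{k^\dagger}\le x_k$, so the configuration lies in $\mathcal E$. If $k\notin\mathcal P$, then (I2) shows that it lies in $\mathcal I_k$. The last claim follows from (5). ∎

## C PROOF OF PROPOSITION 4.2

### C.1 The Local Limit

Call $b\in\mathcal F$ *regular* if $\partial\mathcal K$ has a tangent plane at $b$ and $\nu$ has positive coordinates. Almost every frontier point is regular. Near such a point, use the coordinates $y=(x-b)/w$.

For fixed $s>0$, the set $\{y\le s\mathbf 1:b+wy\in\mathcal K\}$ is bounded uniformly in large $r$. Indeed, Assumption 3 gives $w\|y\|\to0$ uniformly on this set. Hence $\nu\cdot y\ge-o(\|y\|)$, which together with $y\le s\mathbf 1$ bounds $\|y\|$.

The rescaled intensity $rw^df(b+wy)$ converges, boundedly and almost everywhere, to $\varphi(b)(\nu\cdot y)^\gamma\,\mathbb I_{[\nu\cdot y>0]}$. On every orthant $\{y\le s\mathbf 1\}$, the rescaled systems therefore converge in total variation to a Poisson process with this intensity and independent covariance marks. At two distinct regular points the orthants eventually meet $\mathcal K$ in disjoint sets, so the joint limits are independent.

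Iterated integration shows that the limiting intensity gives the orthant below $v$ the mass

$$\varphi(b)\,(\nu\cdot v)_+^{\gamma+d}\Big/\prod_{c=1}^d(\gamma+c)\nu_c.\tag{14}$$

From now on let $u(b)$ refer to $\mathcal A=\{1,\dots,r-1\}$. The quantity $u(b)/w$ is the first $s$ at which $\{y\le s\mathbf 1\}$ contains a system. By (14), $(\nu\cdot\mathbf 1)u(b)/w\Rightarrow V$, where $V$ is a Weibull variable with

$$\mathbf EV^\gamma=\Gamma(1+\beta)\,\varphi(b)^{-\beta}\prod_c[(\gamma+c)\nu_c]^\beta.$$

The partial derivatives of (14) are proportional to the $\nu_c$. In the limit, the first system therefore appears on face $c$ of the orthant with probability $\nu_c/(\nu\cdot\mathbf 1)$, independently of $V$.

Fatou's lemma, applied to $\mathbf Ep=r\int_{\mathcal G}\mathbf E\int_0^{u(b)}f(b+u\mathbf 1)\,du\,db$, now gives $\mathbf Ep\ge w^{1-d}/C$.

### C.2 The Conditional Intensity of Ties

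Let $J$ be a finite union of bounded intervals, and put

$$\Lambda=r\,\mathbf P\{Aq\zeta_r\in J\mid\text{systems }1,\dots,r-1\}.$$

As $\mu_r$ moves along a diagonal line, its witness $m$ and critical objective $c$ do not change. They are the first system and the face described in §C.1. With $\varsigma=\sigma_{rc}+\sigma_{mc}$, a change of variables gives $\Lambda=A^{-1}\int_{\mathcal G}F(b)\,db$, where

$$F(b)=\int_J\mathbf E_{\Sigma_r}\Big[\varsigma\,w^{-\gamma}f\Big(b+\big(u(b)+\tfrac{\varsigma v}{Aq}\big)\mathbf 1\Big)\Big]dv.$$

Since $1/q=o(w)$, we have $F(b)\le C(1+u(b)/w)^\gamma$. By (10), all moments of $F(b)$ are uniformly bounded.

If $b\in\mathcal G\setminus\mathcal F$, then $b\notin\mathcal K$, so $F(b)\to0$ in probability. If $b$ is regular, §C.1 gives

$$\mathbf EF(b)\to|J|\,\varphi(b)\,\mathbf EV^\gamma\,\frac{2\,\nu\cdot\bar\sigma}{\nu\cdot\mathbf 1}.$$

It also gives $\operatorname{Cov}(F(b),F(b'))\to0$ for almost every pair $(b,b')$. Dominated convergence and (2) yield $\Lambda\to|J|$ in $L^2$.

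### C.3 Poisson Convergence

Let $W=\#\{k:Aq\zeta_k\in J\}$, and let $W'$ be the same count with system $r$ deleted. Choose $M$ so that every counted system is $\tau$-tied.

Inserting system $r$ changes the contribution of $k<r$ only if $r$ becomes the witness of $k$, and $k$ is $\tau$-tied before or after the insertion. In both cases (11) gives $\|\mu_k-\mu_r\|\le\varepsilon$. If $r$ is itself counted, then $(k,r)$ is entangled or violates (I1). By symmetry and §B.2,

$$r\,\mathbf P\{Aq\zeta_r\in J,\ W\ne W'+1\}\to0.$$

Also $\mathbf P\{W\ne W'\}\to0$. System $r$ is tied, or is the witness of a tied system, with probability $O(1/r)$. It falls within $\varepsilon$ of a previously tied system with probability $O(\varepsilon^d)$.

For every bounded function $G$, it follows that

$$\mathbf E[WG(W)]=r\,\mathbf E[\mathbb I_{[Aq\zeta_r\in J]}G(W)]=\mathbf E[\Lambda G(W'+1)]+o(1)=|J|\,\mathbf EG(W+1)+o(1).$$

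Taking $G=1$ gives $\mathbf EW\to|J|$, and hence tightness. Taking indicators of integers shows that every limit law of $W$ is Poisson with mean $|J|$. For a simple limiting process, convergence of the means and void probabilities on finite unions of intervals implies convergence in law [Kallenberg 1973]. This proves the first claim.

### C.4 Sums of Prices

Let $N(t)$ be the number of $t$-tied systems. For $0<t_0<t_1$,

$$\sum_{|\Delta_k|\le t_1}\max(|\Delta_k|,t_0)^{-2}=\frac{N(t_1)}{t_1^2}+2\int_{t_0}^{t_1}\frac{N(t)}{t^3}\,dt.\tag{15}$$

With $t_0=\tau$ and $t_1=w$, Lemma 4.1(a) bounds the mean of (15) by $Cq^2/M$. The terms of (7) with $|\Delta_k|>\tau$ are therefore negligible.

Hence $X_r/q^2$ and $Y_r/q^2$ converge jointly to $2A^2\sum t^{-2}$, summed over the negative and the positive Poisson points respectively. The two sums are independent. Each $\sum t^{-2}$ has Laplace transform $s\mapsto e^{-\sqrt{\pi s}}$, which is that of $(\pi/2)Z_1^{-2}$. ∎

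## D PROOF OF LEMMA 4.3

Condition on the first $r-1$ systems. Let $\mathcal B_L(b)$ be the event that some position of $\mu_r$ in $\mathcal K\cap(b+\mathbb R\mathbf 1)$ makes system $r$ $\tau$-tied and violates one of the two properties. By symmetry and (9), the expected number of violating systems is at most

$$CM\int_{\mathcal G}\mathbf E\big[(1+u(b)/w)^\gamma\,\mathbb I_{\mathcal B_L(b)}\big]\,db.$$

By (10), the Cauchy–Schwarz inequality and dominated convergence, it suffices to prove that $\lim_{L\to\infty}\limsup_r\mathbf P(\mathcal B_L(b))=0$ for almost every $b$. If $b\notin\mathcal F$, then with probability tending to one no tied position exists. So let $b$ be regular, and use the coordinates of §C.1.

We choose constants $a_0$, $a_1\ge a_0$ and $a_2$ in turn. Each of the following three statements then holds, for large $r$, with probability as close to one as we please.

*First, system $r$ and its witness lie in $\{\|y\|\le a_0\}$.* This follows from the tightness of $u(b)/w$ and the boundedness shown in §C.1.

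*Second, every $x$ in property 2 lies in $\{\|y\|\le a_1\}$.* For each $c$, consider the region where $y_c\le a_1-1$ and $y_{c'}<-a_0-1$ for all $c'\ne c$. Its limiting mass tends to infinity with $a_1$, so we may suppose that it contains a system. The point $x$ has $y\ge-a_0\mathbf 1$, so it exceeds that system by more than $w$ on every objective other than $c$. The condition $H_{\mathcal S}(x)\le w$ then forces $y_c\le a_1$.

*Third, the cube $\{\|y\|\le a_1+1\}$ lies in the convex hull of finitely many points with $\|y\|\le a_2$ and $H_{\mathcal S}\le0$.* Fix $s>(a_1+1)(\nu\cdot\mathbf 1)$. On the hyperplane $\nu\cdot y=s$, choose finitely many points, each with a negative coordinate. Space them so that the orthants below them meet $\{\nu\cdot y\ge0\}$ in disjoint simplices.

In the Poisson limit these simplices are empty independently, with a common positive probability. With enough points, we may suppose that one simplex is empty. Its apex and the vertices of a large fixed simplex in $\{\nu\cdot y=-s\}$ have a convex hull containing the cube. The orthants below those vertices have limiting mass zero. System $r$ has $y\ge0$, so it dominates none of the chosen points. Convergence in total variation transfers the statement to finite $r$.

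Now let $j$ and $x$ be as in property 2, and put $v=\Sigma_j^{-1}(x-\mu_j)$. Then $\|v\|_1\ge(L-a_0-a_1)w/C$. The hull contains $x+[-w,w]^d$, so one of its vertices $x'$ satisfies $v\cdot(x'-x)\le-w\|v\|_1$. For large $L$,

$$\mathbb S_j\le I_j(x')\le I_j(x)-w\|v\|_1+C(a_1+a_2)^2w^2\le I_j(x).$$

Finally, (9) bounds the expected number of systems within $(L+a_0)w$ of $b$ by $C(L+a_0)^{\gamma+d}$. Markov's inequality gives property 1. ∎

## E PROOF OF PROPOSITION 4.4

By (6), it suffices to bound $|\mathbf n^E|$ from above and $T-T(0)$ from below.

### E.1 Upper Bound

The listed comparison for the Pareto pair $(m,k)$ has margin $\Delta=-\min(\mu_k-\mu_m)\ge|\Delta_k|$. There are three cases.

- Margins above $w$ contribute at most $Cpw^{-2}=O_p(w^{-d-1})$. This is $o_p(q^2)$ because $d\ge2$.
- Margins at most $w$ with $m=k^\dagger$ contribute at most $X_r$.
- In the remaining case, $(k,m)$ is $t$-entangled for every $t\in[\Delta,w]$. By (12), with probability tending to one no such pair has $\Delta\le1/q$. Summing (12) over dyadic $t$ bounds the contribution of the others by $O_p(q^2r^{-\eta}\log r)$.

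Thus $|\mathbf n^E|\le X_r+o_p(q^2)$.

### E.2 Lower Bound

Let $\mathbf n$ be optimal for $T$. Fix $M$, and work on the events of Lemmas 4.1(b) and 4.3. Let $\mathcal T$ be the set of $\tau$-tied Pareto systems, and let $\mathcal U$ consist of these systems and their witnesses. Call a non-Pareto system *near* if it is within $Lw$ of a member of $\mathcal T$.

Construct $\mathbf n'$ from $\mathbf n$ in three steps.

1. Set the budgets of $\mathcal U$ to zero. This saves at least $\sum_{k\in\mathcal T}\psi_k$.
2. Add $Cw^{-2}$ to every Pareto system, so that a configuration of cost below one moves each of them by at most $w$. This costs $o_p(q^2)$.
3. For every near $j$, add the amounts (5) for its $d$ comparisons with $j^\dagger$. There are $O_p(1)$ near systems. Since $Lw<3\varepsilon$ for large $r$, and (I1) holds at every fixed multiple of $1/q$, the smallest of their values $q\Delta_j$ tends to infinity in probability. This step also costs $o_p(q^2)$.

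We claim that $R_I(\mathbf n')\ge1$. Suppose instead that $\mathbf x\in\mathcal I_j$ has $\Phi(\mathbf n',\mathbf x)<1$. By step 3, $j$ is not near. By step 2, $H_{\mathcal S}(x_j)=H_{\mathcal P}(x_j)\le w$.

If $x_j\ge\mu_i$ for some $i\in\mathcal U$, Lemma 4.3 gives $n_j\mathbb S_j\le n_jI_j(x_j)<1$. Otherwise, reset $x_i=\mu_i$ for all $i\in\mathcal U$. The resulting configuration still lies in $\mathcal I_j$, and its cost under $\mathbf n$ is below one. Both cases contradict $R_I(\mathbf n)\ge1$.

Therefore $T-T(0)\ge\sum_{k\in\mathcal T}\psi_k-o_p(q^2)$ on an event of probability arbitrarily close to one. By §C.4, the sum differs negligibly from $X_r$. ∎

## F PROOF OF PROPOSITION 4.5

Fix $\delta>0$, and consider the part of $\mathbf n^I$ generated by the systems with $0<\Delta_j\le\delta$. By (I3), every listed comparison has margin at least $\max(\Delta_j,\tau)$, except for the critical comparisons of $\tau$-tied systems. By §C.4, this part costs at most

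$$Y_r+C\sum_{w<\Delta_j\le\delta}\Delta_j^{-2}\tag{16}$$

plus a negligible term. By (15) and Lemma 4.1(a), the sum in (16) has mean at most

$$Cr\Big(\delta^{\gamma-1}+\int_w^\delta t^{\gamma-2}\,dt\Big).\tag{17}$$

In the other direction, the tied pairs contain no system with $\Delta_j>\delta$. Lemma 4.1(b) and the inequality $R_I(\mathbf n)\le n_j\mathbb S_j$ give

$$T(0)\ge\sum_{0<\Delta_j\le\tau}\psi_j+\sum_{\Delta_j>\delta}1/\mathbb S_j.\tag{18}$$

*The case $\gamma<d$.* Take $\delta=\operatorname{diam}\mathcal K$. Then (17) is $O(w^{-d-1}+r\log r)=o(q^2)$. Since $T(0)\le|\mathbf n^I|$, the claim follows from (16) and (18).

*The case $\gamma\ge d$.* Now $q^2\le r$, and (17) is at most $Cr\delta^{\gamma-1}$. Fix $a>0$. In addition to the part of $\mathbf n^I$ above, give $(1+a)/\mathbb S_j$ to each $j$ with $\Delta_j>\delta$, and add a constant $N$ to each Pareto system. The last addition costs $Np=o_p(r)$.

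Suppose that $\Delta_j>\delta$ and that $\mathbf x\in\mathcal I_j$ has cost below one. Each Pareto system has then moved by at most $\rho=C/\sqrt N$, so $H_{\mathcal S}(x_j-\rho\mathbf 1)\le0$. Hence

$$\sqrt{I_j(x_j)}\ge\sqrt{\mathbb S_j}-C\rho\ge(1-C\rho/\delta)\sqrt{\mathbb S_j}.$$

For large $N$ this makes the cost at least one, a contradiction. The budget vector is therefore feasible for $T(0)$.

Since $H-\bar w\le H_{\mathcal S}\le H$, we have $|\sqrt{\mathbb S_j}-\sqrt{\mathbb S_j^\infty}|\le C\bar w$. The law of large numbers then gives

$$r^{-1}\sum_{\Delta_j>\delta}1/\mathbb S_j\to\mathbf E[1/\mathbb S_1^\infty;\,H(\mu_1)>\delta]$$

in probability. As $\delta\downarrow0$, this limit increases to $B$. By (9), $B$ is finite for $\gamma>1$, because $\mathbb S_1^\infty\ge H(\mu_1)^2/C$. Letting $M\to\infty$ and $a,\delta\downarrow0$ matches the upper bound with (18). ∎

## G PROOFS OF THEOREM 4.7 AND PROPOSITION 4.8

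### G.1 Proof of Theorem 4.7

Part 1 follows from Theorem 4.6, because $X+Y$ has the law of $4X$. Part 4 follows from Propositions 4.4 and 4.5, which give $|\mathbf n^E+\mathbf n^I|=T+o_p(q^2)$.

Let $\mathbf n=T\boldsymbol\alpha^*$. By Lemma 4.1(b), the $\tau$-tied pairs are disjoint and satisfy $n_k+n_{k^\dagger}\ge\psi_k$. Since $T=X_r+Y_r+o_p(q^2)$, these lower bounds exhaust $T$ up to a negligible error. Hence $n_k+n_{k^\dagger}=\psi_k+o_p(q^2)$ for $k=k_l$ and each fixed $l$. Proposition 4.2 now gives Part 2.

With a common covariance matrix, Lemma 4.1(b) and (4) also give $1/n_k+1/n_{k^\dagger}\le4/\psi_k$. Both budgets are therefore $\psi_k/2+o_p(q^2)$. An exclusion pair has two Pareto members and an inclusion pair has one. The Pareto systems thus receive $X_r+Y_r/2+o_p(q^2)$, which proves Part 3. ∎

### G.2 Proof of Proposition 4.8

Rescale so that $f$ is the standard normal density. Let $\mathcal A=\mathcal S\setminus\{k\}$ and $t\le1$. Given the other systems, the probability that $-t<\Delta_k\le0$ is

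$$\int_{\{H_{\mathcal A}\le0\}}\big(f(x)-f(x-t\mathbf 1)\big)\,dx\le Ct\int_{\{H_{\mathcal A}\le0\}}(1+\|x\|)f(x)\,dx.$$

For independent continuous coordinates, $\mathbf Ep=O(\log^{d-1}r)$ [Barndorff-Nielsen and Sobel 1966]. Splitting the integral at $\|x\|=2\sqrt{\log r}$ bounds the expected number of Pareto systems with $|\Delta_k|<t$ by $Ct\log^{d-1/2}r$. Consequently,

$$|\mathbf n^E|\le Cp\Big/\min_{k\in\mathcal P}\Delta_k^2=O_p(\log^{3d-2}r).$$

Also $T\ge\sum_{j\notin\mathcal P}1/\mathbb S_j\ge(r-p)/(C\max_k\|\mu_k\|^2)$, so $1/T=O_p(r^{-1}\log r)$. The result follows from (6). ∎

## H PROOF OF THEOREM 5.1

Here $w=r^{-1/2}$ and $q=r$. By homogeneity, Problem $Q_{\mathbb S}$ minimizes $|\mathbf n|$ subject to every retained rate being at least one. Its variables are the Pareto budgets and a number $\lambda$, with $n_j=\lambda/\mathbb S_j$ for $j\notin\mathcal P$. Let $\mathbf n$ be a solution, and put $T_{\mathbb S}=|\mathbf n|$. Its efficiency is $z(\mathbf n)\,T/T_{\mathbb S}$.

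### H.1 Global Bounds

We have $\Delta_j^2/2\le\mathbb S_j\le\Delta_j^2$ and $n_j^I=4/\Delta_j^2$. Take $\lambda=4$, and give the Pareto systems their budgets from $\mathbf n^E+\mathbf n^I$. The resulting vector lies between $\mathbf n^E+\mathbf n^I$ and twice that vector, and it is feasible by Lemma 3.2. Thus $T_{\mathbb S}=O_p(r^2)$.

All MCE constraints are retained, so Lemma 4.1(b) and Proposition 4.2 give $r^2/T_{\mathbb S}=O_p(1)$. Hence $T/T_{\mathbb S}=O_p(1)$.

The system with the least score $\mathbb S_{\min}$ is retained at its nearest phantom. By (8), its constraint implies $1/\lambda+1/(\mathbb S_{\min}T_{\mathbb S})\le1$. Proposition 4.2 gives $\mathbb S_{\min}=O_p(r^{-2})$. So for a small fixed $\xi>0$ and large $r$, we have $\lambda\ge1+\xi$ with probability as close to one as we please.

Fix $\vartheta\in(0,1)$ so small that

$$v_0:=\frac{1+\vartheta^2}{1+\xi}<1\qquad\text{and}\qquad\vartheta^2\le\frac{(1-v_0)^2}{2}.$$

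### H.2 A Local Pattern

Take a short frontier arc around the point whose normal is diagonal. For $b$ on this arc, the cell $\mathcal K\cap\{x\le b+10w\mathbf 1\}$ has diameter $O(w)$ and contains $b+w[\frac12,6]^2$. Choose $\Theta(1/w)$ disjoint cells, and put $\rho=Mw^{1/3}$.

In the coordinates $y=(x-b)/w$, call a cell *deceptive* if it contains exactly five systems, placed as follows.

- Three systems lie within $0.1$ of $(1,5)$, $(3,3)$ and $(5,1)$. Call them $i-1$, $i$ and $i+1$, and put $o=(y_{i1},y_{i-1,2})$.
- A system $j_1$ lies in $o+(0,\vartheta\rho/2]\times[\rho/2,\rho]$.
- A system $j_2$ lies in $[o_1+2\rho,\,o_1+3\rho]\times[3.9,4.1]$.

The union of the cells has probability $O(w)$, so the sample inside it is within $O(w)$ of a Poisson process in total variation. Under that process the cells are independently deceptive, each with probability at least $\vartheta\rho^3/C$. Some cell is therefore deceptive with probability at least $1-\exp(-\vartheta M^3/C)-o(1)$.

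Every system outside a deceptive cell has a coordinate above 10. Hence $i-1$, $i$ and $i+1$ are consecutive Pareto systems, and $o$ is phantom $i-1$. System $j_1$ is the closest non-Pareto system to this phantom and has $0<g\le\vartheta h$. It is therefore the only system retained there. Every non-Pareto system has $\mathbb S_j(i)\ge w^2/4$.

### H.3 System $i$ Receives Too Little

Let $N=C_\xi w^{-2}$ with $C_\xi$ large. Keeping $\lambda$ fixed, replace $n_i$ by $N$, add $N$ to $n_{i+1}$, and add $N+n_i/2$ to $n_{i-1}$. Only constraints that involve $i$ can be harmed. We check that they still hold.

*MCE constraints.* These read $\Delta\ge\sqrt{2/n_k+2/n_m}$, where $\Delta$ is the margin. Those between $i$ and its neighbors hold because the margins are at least $1.8w$. Margins add along the frontier, so the constraints between neighbors imply all the others.

*Phantom $i$.* By (8), each rate is at least $(1/\lambda+4/(Nw^2))^{-1}$, which is at least one for large $C_\xi$.

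*Phantom $i-1$.* Write $n_*=n_{j_1}$, so that $n_*\ge2\lambda/((1+\vartheta^2)h^2)$. Before the change, the retained rate is

$$\tfrac12n_*(g^2u+h^2v),\qquad u=\frac{n_i}{n_*+n_i},\quad v=\frac{n_{i-1}}{n_*+n_{i-1}}.$$

Let $v'$ be the new value of $v$. If $v'\ge v_0$, the new rate is at least $\lambda v_0/(1+\vartheta^2)\ge1$. If $v'<v_0$, then

$$v'-v\ge\frac{n_i}{2n_*}(1-v)(1-v')\ge\vartheta^2u.$$

In that case $h^2v'\ge g^2u+h^2v$, so the rate has not decreased.

The new vector is thus feasible. Optimality of $\mathbf n$ gives $n_i\le3N+n_i/2$, that is, $n_i\le6N$.

The discarded constraint for $j_2$ at phantom $i-1$ has $h=0$ and $g\le3\rho w$. By Lemma 3.2 and (8),

$$z(\mathbf n)\le\tfrac12(3\rho w)^2n_i\le27\,C_\xi M^2r^{-1/3}.$$

For small $\xi$ and large $M$, this holds with probability arbitrarily close to one. Since $T/T_{\mathbb S}=O_p(1)$, the theorem follows. ∎
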